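\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{paralist}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}

\DeclareMathOperator{\drop}{drop}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\unsat}{unsat}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{ETH-tight lower bounds for center clustering of time series\\ under the Fr\'echet distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given $n$ univariate time series of complexity at most $m$, an algorithm of Driemel, Krivo\v{s}ija and Sohler computes a $(1+\eps)$-approximate $(k,\ell)$-center clustering under the continuous Fr\'echet distance in time $(k\ell/\eps)^{O(k\ell)}\,nm\log m$. Assuming the Exponential Time Hypothesis (ETH), we show that this exponent is optimal up to a constant factor, however the three parameters grow relative to each other, provided that $\eps<1/2$ and $\ell$ exceeds a constant. For a single center, ETH implies that time $\ell^{\Omega(\ell)}$ is needed for every approximation factor below $3$, whereas factor $3$ takes polynomial time. Assuming Gap-ETH, the bound $(k\ell/\eps)^{\Omega(k\ell)}$ extends to the $(k,\ell)$-median problem when $\eps k$ is below a constant. Finally, we prove unconditionally that a candidate set of bounded size for the $(1,\ell)$-median requires a sample of $\Omega(\ell/\eps)$ curves. This confirms the conjecture of Driemel et al.\ that the sampling property fails for unbounded $\ell$.

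Keywords: time series, clustering, Fr\'echet distance, Exponential Time Hypothesis, hardness of approximation, sampling.
\end{abstract}

\section{Introduction}

A large collection of time series is often summarized by a few typical shapes. The Fr\'echet distance suits this task because it compares the courses of two signals and disregards their pace. A useful summary should also be short. Driemel, Krivo\v{s}ija and Sohler~\cite{DKS} therefore proposed to represent $n$ time series, each with at most $m$ vertices, by $k$ centers with at most $\ell$ vertices each. In the $(k,\ell)$-center problem one minimizes the largest distance from an input to the closest center. In the $(k,\ell)$-median problem one minimizes the total of these distances.

For constant $k$, $\ell$ and $\eps$, they approximate both problems within a factor $1+\eps$ in near-linear time. Their algorithm for the center problem uses \emph{signatures} of the input curves to find $O(k\ell/\eps)$ real numbers that suffice as vertices. It then tries every way of forming $k$ sequences of length $\ell$ from these numbers \cite[Lemma~4.1 and the proof of Theorem~4.2]{DKS}. With all parameters made explicit, it runs in time
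\begin{equation}\label{eq:upper}
(k\ell/\eps)^{O(k\ell)}\cdot nm\log m .
\end{equation}

The exhaustive search looks wasteful. An optimal center is close to every curve in its cluster, so one may hope to follow a simplification of such a curve and to choose among $O(1/\eps)$ values at each vertex. For the \emph{discrete} Fr\'echet distance and $k=1$ this works. There are only $2^{O(\ell)}$ couplings between an optimal center and a constant-factor approximate one, so $(1/\eps)^{O(\ell)}$ candidates suffice. In this paper we show that, for the continuous distance, none of the three terms in the base of~\eqref{eq:upper} can be removed unless the Exponential Time Hypothesis (ETH) fails.

\paragraph{Our results}
Under ETH, we prove that a $(1+\eps)$-approximation for the $(k,\ell)$-center problem requires time $(k\ell/\eps)^{\Omega(k\ell)}$ if $\eps<1/2$ and $\ell$ exceeds a constant (Theorem~\ref{thm:center}). The bound holds separately along every path through the parameter space (Definition~\ref{def:path}). In particular, it holds when two of the parameters are fixed and the third one varies. It also holds for algorithms that may output centers of arbitrary complexity.

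For $k=1$ we determine the complexity for every fixed approximation factor $\alpha>1$. Factor $3$ is known to take polynomial time~\cite{BDG}. Under ETH, each $\alpha<3$ requires time $\ell^{\Omega(\ell)}$, which matches~\eqref{eq:upper} (Theorem~\ref{thm:one}). Up to the constant in the exponent, factor $2.99$ is thus as expensive as factor $1.01$.

Under Gap-ETH, we obtain the bound $(k\ell/\eps)^{\Omega(k\ell)}$ for the $(k,\ell)$-median problem, if $\ell$ exceeds a constant and $\eps\le\eps_0/k$ for a constant $\eps_0$ (Theorem~\ref{thm:median}). For $k=1$ this matches the $(\ell/\eps)^{O(\ell)}$ candidates that \cite[Theorem~5.7]{DKS} generates from a sample of $O((\ell/\eps)\log\ell)$ curves. Driemel et al.\ considered it likely that the sampling property of Ackermann, Bl\"omer and Sohler~\cite{ABS} fails when $\ell$ is unbounded. We confirm this without any hypothesis: $\Omega(\ell/\eps)$ samples are necessary, even if the inputs have four vertices and the number of candidates is an arbitrary function of $\ell$ and $\eps$ (Theorem~\ref{thm:sampling}).

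We do not claim tight bounds for the median with $k>1$, or for the center with growing $k$ and factors of $3/2$ or more. Our constants are large and we have not optimized them.

\paragraph{Challenge and ideas}
A matching lower bound has to store $\Omega(\log(k\ell/\eps))$ bits in a typical vertex of the solution and has to let the input test these bits. There are two obstacles.
\begin{compactenum}[(A)]
\item If the matchings between the curves are fixed, then a single center can be optimized one coordinate at a time, as in $\ell_\infty$. Hardness must come from a choice among matchings, and large oscillations on the real line tend to leave no choice.
\item At a constant approximation factor, a small displacement of a vertex carries only $O(1)$ bits. Near factor $3$ we cannot even forbid a feature of the center: the inputs can only ask for features, and the bound $\ell$ has to exclude all others.
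\end{compactenum}
We address (A) with \emph{combs} (Definition~\ref{def:comb}). A comb is a sequence of tall teeth whose heights taper off slowly at both ends. The taper allows two combs to be matched with any of polynomially many shifts. We write a matrix on the teeth, using one small notch for each nonzero entry. The Fr\'echet distance then acts like the $\ell_\infty$-distance of matrices \emph{up to translation}. In this way one center can play the role of many.

We address (B) by storing information in the locations of the notches. A notch costs two vertices and has polynomially many possible locations. For one center, we arrive at the problem of translating given patterns so that their union is small. We encode satisfiability in this problem with a routing network and a Sidon set.

\paragraph{Related Work}
Both problems are NP-hard when $k$ is part of the input, and the center problem is then NP-hard to approximate within a factor below $2$~\cite{DKS}. Buchin et al.~\cite{BDG} showed that for $k=1$ and $\ell$ part of the input, the center problem is NP-hard to approximate within a factor below $3/2$ on the line and below $2.25$ in the plane. They also gave a $3$-approximation for curves in the plane, which covers the line by projection. Buchin, Conradi, Deryckere, Hagedoorn and Rehs~\cite{BCD} have announced a tight inapproximability bound for $(k,\ell)$-center clustering of curves. We therefore claim no priority for the constant $3$. The contribution of Theorem~\ref{thm:one} is the optimal running time below this constant, for one center on the line. Buchin, Driemel and Struijs~\cite{BDS} proved that the exact $1$-median is NP-hard and gave an ETH lower bound in terms of the number of input curves. We are not aware of an earlier bound that is superexponential in $\ell$ for a constant approximation factor. Lower bounds for Euclidean $k$-center under ETH can be found in~\cite{BBC,CS}.

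On the algorithmic side, approximation schemes for the median were extended to higher dimensions in~\cite{BDR,CH}. For the discrete Fr\'echet distance, Nath and Taylor~\cite{NT} generate candidates from a sample whose size does not depend on $\ell$. Theorem~\ref{thm:sampling} rules this out for the continuous distance.

We build on several known ideas. Notches on a rising edge appear in the proof that the doubling dimension is unbounded~\cite[Section~9]{DKS}, and they encode vectors in the data structure lower bounds of~\cite{BDNP,DP}. The oscillations at the ends of our combs are the buffer gadgets of~\cite{BDG}, which also uses the amplitudes $1$, $2$ and $3$. Buchin, Ophelders and Speckmann~\cite{BOS} use oscillations to offer a choice of alignments between two univariate curves. Packing logarithmically many variables into one choice is the standard route to slightly superexponential lower bounds~\cite{LMS}. The routing argument is that of Bene\v{s}~\cite{Ben}.

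\section{Preliminaries}

We write $[a]=\{1,\dots,a\}$, and logarithms have base $2$. A \emph{time series}, or \emph{curve}, $\tau=v_1,\dots,v_m$ is the piecewise linear function $[0,1]\to\R$ that visits the vertices $v_1,\dots,v_m$ in this order. Its \emph{complexity} is $m$. The sequence $a,b$ repeated $L$ times is written $(a,b)^L$. The \emph{Fr\'echet distance} of two curves is
\[ d_F(\tau,\pi)=\inf_f\ \max_{t\in[0,1]}|\tau(f(t))-\pi(t)|, \]
where $f$ ranges over the increasing bijections of $[0,1]$. Inserting or deleting a vertex whose value lies between those of its neighbors changes no distance. In particular, we may assume that a nonconstant curve has no edge of length zero.

\begin{observation}\label{obs:basic}
The distance of $v_1,\dots,v_m$ and $v'_1,\dots,v'_m$ is at most $\max_i|v_i-v'_i|$. If two curves are cut into equally many pieces, then their distance is at most the largest distance of corresponding pieces.
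\end{observation}

For a closed interval $T\subseteq[0,1]$ let $\drop(\tau,T)=\frac12\max\{\tau(t)-\tau(t') : t,t'\in T,\ t\le t'\}$.

\begin{observation}\label{obs:drop}
$|\drop(\tau,T)-\drop(\pi,T)|\le\max_{t\in T}|\tau(t)-\pi(t)|$.
\end{observation}

\subsection{Problem statement}

Let $P$ be a set of $n$ curves of complexity at most $m$. The \emph{$(k,\ell)$-center} and \emph{$(k,\ell)$-median} problems ask for a set $C$ of $k$ curves of complexity at most $\ell$ that minimizes
\[ \max_{\tau\in P}\min_{c\in C}d_F(\tau,c)\qquad\text{and}\qquad \sum_{\tau\in P}\min_{c\in C}d_F(\tau,c), \]
respectively. Either cost can be evaluated in polynomial time~\cite{AG}.

A \emph{formula} is a conjunction of clauses with at most three literals each. It is \emph{$\Delta$-bounded} if every variable occurs at most $\Delta$ times. Let $\unsat(\varphi)$ be the least number of clauses of $\varphi$ that an assignment falsifies. We use the following hypotheses.
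\begin{description}
\item[ETH.] There are constants $\Delta$ and $\delta>0$ such that satisfiability of $\Delta$-bounded formulas with $N$ variables cannot be decided in time $O(2^{\delta N})$.
\item[Gap-ETH.] There are constants $\Delta$ and $\delta,\zeta>0$ such that, for $\Delta$-bounded formulas with $N$ variables, the cases $\unsat(\varphi)=0$ and $\unsat(\varphi)\ge\zeta N$ cannot be distinguished in time $O(2^{\delta N})$.
\end{description}
The first is equivalent to the usual form of ETH by sparsification~\cite{IPZ}. The second is equivalent to the hypothesis of~\cite{Din,MR} by degree reduction~\cite{PY}. Our reductions are deterministic, so the lower bounds apply to randomized algorithms if the hypotheses are assumed for randomized algorithms.

\section{On combs}

Fix positive integers $X$, $W$ and $q$. They are the number of rows, the width and the number of shifts. Let
\[ H=20X+40,\qquad F=\{-(q-1),\dots,W-1\},\qquad I=\{j\in\Z:\dist(j,F)\le(q-1)H\}. \]
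Thus $|I|=W+(q-1)(2H+1)$. Define heights by
\[ h_j=H\quad(j\in F),\qquad h_j=\max\Bigl\{4,\ H-\frac{\dist(j,F)}{q-1}\Bigr\}\quad(j\in I\setminus F). \]
Note that $I=F$ if $q=1$. For $i\in[X]$ let $y_i=20i+10$. An \emph{array} is a function $A:[X]\times\Z\to[0,3]$ that vanishes outside $[X]\times F$.

\begin{definition}[combs]\label{def:comb}
Let $A$ be an array. For $j\in I\setminus F$, \emph{tooth} $j$ is the curve $0,h_j,0$. For $j\in F$, tooth $j$ is the curve
\[ 0,\ \ y_1+A(1,j),\ y_1-A(1,j),\ \ \dots,\ \ y_X+A(X,j),\ y_X-A(X,j),\ \ H,\ 0 . \]
We call the edge from $y_i+A(i,j)$ to $y_i-A(i,j)$ its $i$th \emph{notch}, of \emph{depth} $A(i,j)$. The \emph{ascent} of a tooth is the tooth without its last edge.
\begin{compactenum}[(i)]
\item The \emph{center comb} $c(A)$ consists of the edge $4,0$, the teeth $j\in I$ in increasing order, and the edge $0,4$.
\item An \emph{input comb} $\tau(A)$ with \emph{padding} $L\ge q$ consists of the curve $(3,1)^L,0$, the teeth $j\in I$ in increasing order except for the last $q-1$, and the curve $0,(1,3)^L$.
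\end{compactenum}
\end{definition}

A notch of depth zero needs no vertices. Hence $c(A)$ has complexity
\begin{equation}\label{eq:size}
2|I|+3+2|\supp A| .
\end{equation}

\subsection{Useful properties of combs}

The first lemma turns a translation of arrays into a matching of curves.

\begin{lemma}\label{lem:encode}
Let $Z$ and $A$ be arrays and let $\sigma\in\{0,\dots,q-1\}$. If $|Z(i,j+\sigma)-A(i,j)|\le1$ for all $i\in[X]$ and $j\in\Z$, then $d_F(c(Z),\tau(A))\le1$.
\end{lemma}

\begin{proof}
We match tooth $j$ of $\tau(A)$ to tooth $j+\sigma$ of $c(Z)$. Their heights differ by at most $1$. If neither index is in $F$, then neither tooth has notches. Otherwise both heights are at least $H-1$, and we can regard both teeth as having $X$ notches, possibly of depth zero. In either case the two teeth are within distance $1$ by Observation~\ref{obs:basic}.

The first $q-1$ and the last $q-1$ teeth of $c(Z)$ have height $4$. So at each end it remains, up to reversal, to match $(4,0)^a$ to $(3,1)^L,0$ for some $1\le a\le q\le L$. Both curves first descend to the value $2$. The first curve waits there while the second one makes $L-a$ round trips $2,1,3,2$. Then they advance together, pairing $0$ with $1$ and $4$ with $3$. Finally the first curve waits at $0$ while the second one moves from $1$ to $0$.
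\end{proof}

The converse has to deal with arbitrary centers, which need not be combs.

\begin{lemma}\label{lem:decode}
For every curve $c$ there is a function $Z_c:[X]\times\Z\to[0,\infty)$ with the following properties.
\begin{compactenum}[(i)]
\item If $d_F(c,\tau(A))<r\le3$, then there is an integer $s$, the \emph{offset} of $\tau(A)$, such that
\[ |Z_c(i,j+s)-A(i,j)|<r\qquad\text{for all } i\in[X],\ j\in\Z . \]
The offsets can be chosen so that any two of them differ by at most $26q$.
\item The curve $c$ has at least $|\supp Z_c|$ interior local minima of value greater than $20$.
\end{compactenum}
\end{lemma}

\begin{proof}
An \emph{upcrossing} is an interval $[t,t']$ with $c(t)=20$, $c(t')=H-10$ and $20<c<H-10$ in its interior. Upcrossings are pairwise disjoint. Number them $1,\dots,U$ from left to right. In upcrossing $u$, let $t_i$ be the first time at which $c$ has the value $20i+20$, for $0\le i\le X$. We call $[t_{i-1},t_i]$ its $i$th \emph{window} and set
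\[ Z_c(i,u)=\drop(c,[t_{i-1},t_i]). \]
For $u\notin[U]$ we set $Z_c(i,u)=0$. On a window, $c$ is at least $20$ and attains its maximum at the right end. A window with positive drop therefore has a local minimum in its interior, and the value of this minimum exceeds $20$. This proves (ii).

For (i), reparametrize $\tau=\tau(A)$ so that $\max_t|\tau(t)-c(t)|<r$. During an upcrossing we have $\tau>17$, so the upcrossing lies within one tooth of $\tau$. At its end we have $\tau>H-13$, whereas $\tau<H-17$ on its windows. The last edge of the tooth descends, so all windows lie in the ascent.

A tooth contains at most one upcrossing. Otherwise its ascent would fall from above $H-13\ge47$, at the end of the first upcrossing, to below $23$, at the start of the second. But an ascent never falls by more than $6$. On the other hand, each tooth $j\in F$ contains an upcrossing, since $c<3$ at its start and $c>H-3$ at its top. Hence there is an integer $s$ such that tooth $j$ contains upcrossing $j+s$ for all $j\in F$.

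Let $j\in F$. On the $i$th window of upcrossing $j+s$, the curve $\tau$ starts within distance $3$ of $y_i-10$ and ends within distance $3$ of $y_i+10$. Every notch $i'$ stays within distance $3$ of $y_{i'}$. So this part of the ascent contains all of notch $i$ and meets no other notch, and its drop is $A(i,j)$. Observation~\ref{obs:drop} gives the claimed inequality.

Let $j\notin F$, so that $A(i,j)=0$. If $j+s\notin[U]$, there is nothing to show. Otherwise upcrossing $j+s$ lies in a tooth without notches. Then $\tau$ has drop zero on its windows, and Observation~\ref{obs:drop} applies again.

Finally, a tooth that contains an upcrossing has height above $H-13$. Thus $U\le|F|+26(q-1)$. Every offset satisfies $F+s\subseteq[U]$, so two offsets differ by at most $26q$.
\end{proof}

One additional input curve makes the count~\eqref{eq:size} binding for all centers. Take the center comb of the array that is $1$ on $[X]\times F$. Raise its two endpoints and the top of every tooth by $1$, and replace every vertex $0$ by $-1$. We call the result the \emph{frame} $\rho$.

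\begin{lemma}\label{lem:frame}
If $Z$ is an array with entries in $[0,2]$, then $d_F(c(Z),\rho)\le1$. Every curve $c$ with $d_F(c,\rho)<3$ has complexity at least $2|I|+3+2|\supp Z_c|$.
\end{lemma}

\begin{proof}
The first claim follows from Observation~\ref{obs:basic}. The frame alternates between $|I|+2$ values that are at least $5$ and $|I|+1$ values equal to $-1$. At the matched times $c$ is alternately above and below $2$, so it has $|I|+1$ interior local minima of value below $2$. Lemma~\ref{lem:decode}(ii) provides $|\supp Z_c|$ further ones. A curve with $a$ interior local minima has at least $2a+1$ vertices.
\end{proof}

\begin{observation}\label{obs:pad}
A curve of complexity at most $\ell$ has distance at least $1$ from every input comb with padding $L\ge\ell$.
\end{observation}

Indeed, a closer curve would be alternately above and below $2$ at $2L$ times, which takes $2L$ vertices.

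\section{$(1,\ell)$-center}

Throughout this section, $\Delta$ is a constant and $\varphi$ is a $\Delta$-bounded formula with $N$ variables. Let $b\ge\max\{2\Delta,6\}$ be the least integer such that $Q=2^b$ satisfies $bQ^{14}\ge2\Delta N$. Then $bQ^{14}=\Theta(N)$. We first rewrite $\varphi$ so that every clause is local.

\begin{lemma}\label{lem:blocks}
In polynomial time we can compute a formula $\varphi'$ that is satisfiable if and only if $\varphi$ is, a partition of its variables into \emph{words} of $b$ variables, and $\mu=15Q^{12}$ \emph{blocks}. Each block is a list of $\nu=2Q^2$ distinct words, and each clause of $\varphi'$ has all of its variables in one block. Blocks may share words.
\end{lemma}

\begin{proof}
Let $\Omega=[b]\times[Q^2]^7$ and call the sets $[b]\times\{u\}$ \emph{cells}. The formula has at most $|\Omega|/2$ literal occurrences. Whether we group them by variable or by clause, each group has size at most $b/2$. Filling one cell after the other, we obtain injections $f$ and $f'$ from the occurrences to $\Omega$, such that $f$ keeps the occurrences of each variable in one cell and $f'$ keeps those of each clause in one cell. Choose a permutation $\pi$ of $\Omega$ with $\pi\circ f=f'$.

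Any permutation of a product of $d$ finite sets is a composition of $2d-1$ permutations that change only the coordinates $1,2,\dots,d,\dots,2,1$, respectively~\cite{Ben}. To see this, write the product as $\Omega_1\times\Omega'$. Form a bipartite multigraph on two copies of $\Omega'$ with one edge for each point, joining the $\Omega'$-part of the point to that of its image. This graph is $|\Omega_1|$-regular, so it has a proper edge coloring with color set $\Omega_1$. Replace the first coordinate of each point by its color, permute $\Omega'$ within each color by induction, and then correct the first coordinate. For $d=8$ we obtain $\pi=\pi_{15}\circ\dots\circ\pi_1$.

The variables of $\varphi'$ are $x_a(p)$ for \emph{layers} $0\le a\le15$ and points $p\in\Omega$. A word consists of the variables of one cell in one layer. The clauses state that
\begin{compactenum}[(i)]
\item $x_0(f(o))=x_0(f(o'))$ for occurrences $o,o'$ of the same variable,
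\item $x_{a-1}(p)=x_a(\pi_a(p))$ for all $a\in[15]$ and $p\in\Omega$, and
\item each clause of $\varphi$ holds when the variable at occurrence $o$ is replaced by $x_{15}(f'(o))$.
\end{compactenum}
This preserves satisfiability in both directions. Each $\pi_a$ fixes six of the last seven coordinates. For each of the $Q^{12}$ values of these six coordinates, form a block from the corresponding $Q^2$ words of layer $a-1$ and $Q^2$ words of layer $a$. A clause of type (ii) lies in such a block, and every other clause lies in a single word.
\end{proof}

Let $\mathcal T$ be a finite set of \emph{tracks}. A \emph{pattern} is a finite set $M\subseteq\mathcal T\times\Z$. \emph{Shifting} it by $\sigma$ adds $\sigma$ to the second coordinate, the \emph{position}, of each of its elements. We set $q=2\nu^3Q=16Q^7$.

\begin{lemma}\label{lem:patterns}
In polynomial time we can compute a family of patterns on $O(Q^{13})$ tracks, with positions in $\{0,\dots,2q-1\}$, and an integer $t=O(Q^{14})$ with the following properties.
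\begin{compactenum}[(i)]
\item If $\varphi$ is satisfiable, then the patterns can be shifted by numbers in $\{0,\dots,q-1\}$ so that their union has at most $t$ elements, all with positions in $\{0,\dots,2q-1\}$.
\item If the patterns can be shifted by arbitrary integers so that their union has at most $t$ elements, then $\varphi$ is satisfiable.
\end{compactenum}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:blocks} and let $w_{a,0},\dots,w_{a,\nu-1}$ be the words of block $a$. We identify the assignments of a word with the values $0,\dots,Q-1$. For $0\le j<\nu$ let
\[ o_j=Q(j+2\nu j^2). \]
These numbers are distinct multiples of $Q$, and $o_j+Q\le q$. They form a Sidon set: for $j\ne j'$, the difference $o_j-o_{j'}$ determines $(j,j')$. Indeed, $(o_j-o_{j'})/Q$ modulo $2\nu$ determines $j-j'$, and then $j^2-j'^2$ and $j+j'$ are determined too.

There is one track for each block. In addition there are $\omega=2Q\mu+1$ \emph{guard} tracks, a \emph{range} track and a \emph{hole} track. Position $o_j+v$ on the track of block $a$ will mean that $w_{a,j}$ has the value $v$. We use three kinds of patterns.
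\begin{compactitem}
\item The \emph{base pattern} $M_0$ has the positions $0,\dots,Q-1$ on each guard track, the positions $0,\dots,q-1$ on the range track, and the positions $\{0,\dots,2q-1\}\setminus\{q\}$ on the hole track.
\item The pattern of a word $w$ has position $0$ on each guard track. It has position $o_j$ on the track of block $a$ whenever $w=w_{a,j}$.
\item For a clause, choose a block $a$ that contains it. Let $J\subseteq\{0,\dots,q-1\}$ consist of the numbers $o_j+v$ such that giving $w_{a,j}$ the value $v$ makes a literal of the clause true. The pattern of the clause has position $0$ on the track of block $a$ and on the range track. On the hole track it has the positions $q-\sigma$ for $\sigma\in\{0,\dots,q-1\}\setminus J$.
\end{compactitem}
Let $t=|M_0|+\mu\nu$. By construction, a shifted clause pattern is contained in $M_0$ on the range and hole tracks if and only if its shift belongs to $J$.

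For (i), fix a satisfying assignment of $\varphi'$. Leave $M_0$ in place and shift the pattern of each word by its value. The union so far has exactly $t$ elements. For each clause, choose a word $w_{a,j}$ of its block whose value $v$ satisfies it, and shift its pattern by $o_j+v\in J$. This adds no element.

For (ii), we may assume that $M_0$ has shift $0$. Let $g(w)$ be the shift of the pattern of $w$. Let $G$ consist of $0,\dots,Q-1$ and all numbers $g(w)$, and write $|G|=Q+e$. The union contains $G$ on every guard track. On the track of block $a$ it contains the positions $o_j+g(w_{a,j})$ for $0\le j<\nu$.

Suppose that these positions coincide for $j\ne j'$. Then $g(w_{a,j})$ and $g(w_{a,j'})$ differ by $|o_j-o_{j'}|\ge Q$, so at least one of them lies outside $\{0,\dots,Q-1\}$. There are at most $e(Q+e)$ such pairs in $G$. By the Sidon property, each of them accounts for at most one pair $\{j,j'\}$. Hence the number of distinct positions on this track is at least
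\[ \nu-\min\{\nu,\ e(Q+e)\}\ \ge\ \nu-2Qe, \]
where we use the second term of the minimum if $e\le Q$ and the first one otherwise. Altogether, the base pattern and the word patterns cover at least
\[ |M_0|+\omega e+\mu(\nu-2Qe)=t+e \]
elements. It follows that $e=0$ and that the clause patterns add no element.

Thus $g$ gives each word a value in $\{0,\dots,Q-1\}$. Consider a clause with block $a$. By the range and hole tracks, its shift lies in $J$. By the track of block $a$, its shift equals $o_j+g(w_{a,j})$ for some $j$. A number has at most one representation $o_j+v$ with $0\le v<Q$. So the value $g(w_{a,j})$ satisfies the clause, and $g$ satisfies $\varphi'$.
\end{proof}

\begin{theorem}\label{thm:one}
Assume ETH. No algorithm with running time $\ell^{o(\ell)}(nm)^{O(1)}$ distinguishes instances of the $(1,\ell)$-center problem for time series with optimum at most $1$ from those with optimum at least $3$. In particular, no such algorithm achieves an approximation factor below $3$.
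\end{theorem}

\begin{proof}
We lay out the tracks of Lemma~\ref{lem:patterns} in $X=O(Q^6)$ rows, with at most $Q^7$ tracks in each row. Position $x$ of the $a$th track of a row, $0\le a<Q^7$, becomes column $60qa+x$ of that row. We use combs with these $X$ and $q$ and with $W=60qQ^7$. For a pattern $M$, let $A_M$ be the array that is $3$ on the layout of $M$ and $1$ on the rest of $[X]\times F$. The set $P$ consists of the frame and the input combs $\tau(A_M)$ with padding $q$. Let
\[ \ell=2|I|+3+2t . \]
Since $W=\Theta(Q^{14})$ and $qH=O(Q^{13})$, we have $\ell=\Theta(Q^{14})$ and $\ell\log\ell=\Theta(N)$.

Suppose that $\varphi$ is satisfiable. Let $Z$ be $2$ on the layout of the union from Lemma~\ref{lem:patterns}(i), and $0$ elsewhere. By~\eqref{eq:size}, $c(Z)$ has complexity at most $\ell$. By Lemma~\ref{lem:frame}, it is within distance $1$ of the frame. Let $M$ be a pattern with shift $\sigma$. If $A_M(i,j)=3$, then $Z(i,j+\sigma)=2$. If $A_M(i,j)=1$, then $Z(i,j+\sigma)\in\{0,2\}$. If $j\notin F$, then $j+\sigma\notin\{0,\dots,W-1\}$ and both entries vanish. Hence $d_F(c(Z),\tau(A_M))\le1$ by Lemma~\ref{lem:encode}.

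Conversely, let $c$ have complexity at most $\ell$ and distance less than $3$ from all curves of $P$. Lemma~\ref{lem:frame} gives $|\supp Z_c|\le t$. By Lemma~\ref{lem:decode}(i), each pattern $M$ has an offset $s_M$ such that $\supp Z_c$ contains the layout of $M$ translated by $s_M$. Offsets differ by at most $26q$ and positions by less than $2q$. Elements of different tracks therefore land on different entries. So the patterns, shifted by their offsets, have a union of at most $t$ elements. By Lemma~\ref{lem:patterns}(ii), $\varphi$ is satisfiable.

The reduction takes polynomial time. An algorithm as in the statement would thus decide satisfiability in time $2^{o(N)}$.
\end{proof}

\section{$(k,\ell)$-center}

We now treat all three parameters together. Each of the $k$ centers will simulate $q$ centers of the following problem about matrices.

\begin{definition}[list instance]
A \emph{list instance} with $R$ rows and $w$ columns consists of a set of \emph{slots} and a multiset of \emph{demands} $(x,J)$. Here $x\in[0,3]^{R\times w}$, and the \emph{list} $J$ is a nonempty set of slots. A \emph{solution} gives each slot $\theta$ a matrix $z_\theta\in\R^{R\times w}$. The \emph{distance} of a demand $(x,J)$ is $\min_{\theta\in J}\|x-z_\theta\|_\infty$, where $\|\cdot\|_\infty$ is the largest absolute value of an entry. A solution is \emph{light} if all entries lie in $[0,2]$ and every column of every matrix has at most $9$ nonzero entries.
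\end{definition}

A formula is \emph{tripartite} if its variables are split into three parts and every clause has at most one literal from each part. A $\Delta$-bounded formula $\varphi$ with $N$ variables yields a $(\Delta+2)$-bounded tripartite formula $\psi$ with $N$ variables per part. Make three copies of each variable, join them by a cycle of three implications, and use copy $p$ in the $p$th literal of each clause. If $\varphi$ is satisfiable, so is $\psi$. Moreover,
\begin{equation}\label{eq:tri}
\unsat(\psi)\ge\unsat(\varphi)/\Delta ,
\end{equation}
because a variable whose copies disagree violates an implication and affects at most $\Delta$ clauses of $\varphi$.

We say that a list instance \emph{represents $\psi$ with gap $r$} if the following two conditions hold.
\begin{compactenum}[(R1)]
\item If $\psi$ is satisfiable, then there is a light solution in which all demands have distance at most $1$.
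\item In every solution, at least $\unsat(\psi)$ demands have distance at least $r$.
\end{compactenum}

\subsection{Representing formulas by list instances}

In the next two lemmas, $S$, $w$ and $b$ are positive integers, and $\psi$ is a $\Delta$-bounded tripartite formula with $M$ clauses and at most $Swb$ variables per part. After adding unused variables, we group part $p$ into \emph{registers} $(p,s,a)$ of $b$ variables each, where $s\in[S]$ and $a$ is one of $w$ columns. Both constructions take time polynomial in the size of their output. The first one stores a register in the location of an entry.

\begin{lemma}\label{lem:location}
If $S=4^b$, then $\psi$ is represented with gap $3/2$ by a list instance with $6S$ slots, $6S$ rows, $w$ columns and $M+6\Delta Swb$ demands.
\end{lemma}

\begin{proof}
Identify the values of a register with the field $\F$ of order $Q=2^b$. Give each $s\in[S]$ a \emph{slope} $g_s\in\F$, using each slope $Q$ times. A \emph{token} is one of the $2S$ elements of $\F^2\times\{0,1\}$. We say that $s$ \emph{reads} the token $(u,v,\cdot)$ as the value $v-g_su$. The slots are the pairs $(p,s)\in[3]\times[2S]$. The rows are the pairs $(p,e)$ with $p\in[3]$ and $e$ a token. There are two kinds of demands. All entries that we do not specify are $1$.
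\begin{compactitem}
\item For each part $p$, token $e$ and column $a$ there are $b\Delta$ copies of a \emph{token demand}. Its list is $\{p\}\times[2S]$. In column $a$ it has the entry $3$ in row $(p,e)$ and the entry $0$ in the rows $(p,e')$ with $e'\ne e$.
\item Each clause has one demand. For each of its literals, say in register $(p,s,a)$, the list contains the slot $(p,s)$. The entry in row $(p,e)$ and column $a$ is $0$ whenever $s$ reads $e$ as a value that makes this literal false.
\end{compactitem}

For (R1), fix a satisfying assignment, a part $p$ and a column $a$. We want to give the indices $s\in[S]$ distinct tokens so that $s$ reads its token as the value of register $(p,s,a)$. The admissible tokens for $s$ are the two copies of a line of slope $g_s$ in $\F^2$. Any $h$ indices include $h'=\lceil h/Q\rceil\le Q$ indices with distinct slopes. Their lines cover at least $h'Q-\binom{h'}{2}\ge h'Q/2$ points, and hence at least $h$ tokens. By Hall's theorem the desired tokens exist. Extend this choice to a bijection between $[2S]$ and the tokens.

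In column $a$, let $z_{(p,s)}$ have the entry $2$ in row $(p,e)$, where $e$ is the token of $s$, and $0$ elsewhere. This solution is light. A token demand is within distance $1$ of the slot that received its token. A clause demand is within distance $1$ of the slot of a true literal.

For (R2), consider any solution. Say that slot $(p,s)$ \emph{holds} $e$ in column $a$ if $z_{(p,s)}$ has distance less than $3/2$ from the matrix of the token demand for $p,e,a$. In this column its entry then exceeds $3/2$ in row $(p,e)$ and is below $3/2$ in all other rows $(p,e')$. So a slot holds at most one token per column. Suppose that $f$ distinct token demands have distance at least $3/2$. Each part has as many slots as there are tokens, so at most $f$ pairs of a slot and a column hold no token.

If $(p,s)$ holds a token in column $a$, give register $(p,s,a)$ the value that $s$ reads from it. Fill the remaining registers arbitrarily. These affect at most $fb\Delta$ clauses. Consider any other clause, and suppose that its demand is at distance less than $3/2$ from the slot of one of its literals. Then the demand does not have the entry $0$ at the token held for that literal's register, so the literal is true. Hence $\unsat(\psi)$ is at most $fb\Delta$ plus the number of clause demands with distance at least $3/2$. This is (R2).
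\end{proof}

The second construction stores a register in the magnitude of an entry.

\begin{lemma}\label{lem:magnitude}
Let $V=2^b$. Then $\psi$ is represented with gap $1+1/(2V)$ by a list instance with $9S$ slots, $9$ rows, $w$ columns and at most $V^3(M+6\Delta Swb)$ demands.
\end{lemma}

\begin{proof}
Identify the values of a register with $0,\dots,V-1$. The rows are the nine \emph{types} $(p,\ast)$ with $p\in[3]$ and $\ast\in\{0,+,-\}$. The slots are the triples $(p,\ast,s)$ with $s\in[S]$. A register $u=(p,s,a)$ has three copies $u^0,u^+,u^-$. Copy $u^\ast$ belongs to slot $(p,\ast,s)$, row $(p,\ast)$ and column $a$.

We describe a demand as a disjunction of \emph{tests} on copies of distinct types. A test $u^\ast\le v$ puts the entry $v/V$ in the row and column of $u^\ast$. A test $u^\ast\ge v$ puts the entry $2+v/V$ there. In both cases $v\in\{0,\dots,V-1\}$. All other entries are $1$, and the list consists of the slots of the tested copies.
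\begin{compactitem}
\item For each register $u$ and each $0\le v\le V-2$ there are $b\Delta$ copies of each of the \emph{link demands}
\[ (u^0\le v)\vee(u^+\ge v+1)\qquad\text{and}\qquad(u^0\ge v+1)\vee(u^-\le v). \]
\item For each clause, with registers $u_p$, and each tuple of values $v_p$ that falsifies it, there is a demand
\[ \bigvee_p\ \bigl((u_p^+\le v_p-1)\vee(u_p^-\ge v_p+1)\bigr). \]
Tests with threshold $-1$ or $V$ are omitted.
\end{compactitem}
Any two distinct types $i,i'$ occur together in at most one of these three forms. Consequently, in all demands that involve both types, the tests on type $i'$ have the same direction.

For (R1), fix a satisfying assignment and consider a slot of type $i$. In row $i$, store each of its register values $v$ as $1+v/V$. Fill each row $i'\ne i$ with $2$ if the common direction of the tests on $i'$ is $\ge$, and with $1$ otherwise. This solution is light. If the slot is in the list of a demand, then its matrix is within distance $1$ of the demand at all entries except possibly that of its own test. At that entry the distance is at most $1$ exactly if the test is true. Every demand contains a true test.

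For (R2), consider any solution. If a copy has the entry $z$ in its slot, give it the value in $\{0,\dots,V-1\}$ nearest to $V(z-1)$. A demand with distance less than $1+1/(2V)$ then contains a true test. For example, $|z-v/V|<1+1/(2V)$ implies $V(z-1)<v+1/2$, and the other direction is symmetric. Call a register \emph{good} if all of its link demands have distance less than $1+1/(2V)$. A good register satisfies $u^-\le u^0\le u^+$.

Assign the value $u^0$ to each register $u$. Suppose that a clause is falsified and all of its registers are good. Then its demand for the tuple $(u_p^0)$ has no true test, so it has distance at least $1+1/(2V)$. A register that is not good affects at most $b\Delta$ clauses and has at least $b\Delta$ link demands with such a distance. This proves (R2).
\end{proof}

\subsection{From list instances to curves}

\begin{lemma}\label{lem:curves}
Let a list instance with at most $kq$ slots, $R$ rows, $w$ columns and $D$ demands represent $\psi$ with gap $r\le3/2$. Let $L\ge q$. In time polynomial in $k,q,R,w,D,L$ we can compute a set $P$ of $(k+1)D$ input combs, each with padding at least $L$, such that the following holds.
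\begin{compactenum}[(i)]
\item If $\psi$ is satisfiable, then there are $k$ curves of complexity at most $25qw+250(q-1)(k+R)$ such that each curve of $P$ is within distance $1$ of one of them.
\item For any $k$ curves, at least $\unsat(\psi)$ curves of $P$ have distance at least $r$ from all of them.
\end{compactenum}
\end{lemma}

\begin{proof}
After adding unused slots, we identify the slots with the pairs $(h,\sigma)\in[k]\times\{0,\dots,q-1\}$. Number the columns $0,\dots,w-1$. We use combs with $X=k+R$ and $W=qw$. The rows $1,\dots,k$ are \emph{control rows} and the others are \emph{data rows}. In the following arrays, the unspecified entries in the columns of $F$ are $0$ in control rows and $1$ in data rows.
\begin{compactitem}
\item For $h\in[k]$, the \emph{anchor} $A_h$ has $A_h(h,0)=3$.
\item The array $A$ of a demand $(x,J)$ has $A(h,-\sigma)=1$ for all $(h,\sigma)\in J$, and $A(k+i,aq)=x(i,a)$ for all $i$ and $a$.
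\end{compactitem}
The set $P$ contains one input comb for each demand and $D$ input combs for each anchor. We make these curves distinct by using the paddings $L,L+1,\dots$.

For (i), take a light solution as in (R1). Let $Z_h$ be the array with
\[ Z_h(h,0)=2,\qquad Z_h(k+i,\,aq+\sigma)=z_{(h,\sigma)}(i,a), \]
and zeros elsewhere. It has at most $1+9qw$ nonzero entries. By~\eqref{eq:size}, the complexity of $c(Z_h)$ is at most $20qw+5+(q-1)(80X+162)$, which is within the stated bound. Lemma~\ref{lem:encode} with shift $0$ applies to $Z_h$ and $A_h$.

Now let $A$ be the array of a demand $(x,J)$, and let $(h,\sigma)\in J$ satisfy $\|x-z_{(h,\sigma)}\|_\infty\le1$. We check that Lemma~\ref{lem:encode} applies to $Z_h$ and $A$ with shift $\sigma$. In the control rows, the only nonzero entry of $Z_h$ is compared with $A(h,-\sigma)=1$, and all entries of $A$ are at most $1$. In the data rows, the columns $aq$ of $A$ are compared with $z_{(h,\sigma)}$. In the other columns of $F$, the entry $1$ is compared with a number in $[0,2]$. For $j\notin F$ both entries vanish.

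For (ii), fix $k$ curves. If all $D$ combs of some anchor have distance at least $r$ from all of these curves, we are done, since $D\ge\unsat(\psi)$ by (R2). Otherwise, for each $h$, one of the curves, say $c_h$, has distance less than $r$ from a comb of $A_h$. Let $s_h$ be the offset of this comb. Lemma~\ref{lem:decode} gives
\[ Z_{c_h}(h,s_h)>3-r\ge r,\qquad Z_{c_h}(h',j)<r\quad\text{for all } h'\in[k]\setminus\{h\},\ j\in\Z . \]
So $c_1,\dots,c_k$ are distinct, and they are all of the given curves. Define a solution by
\[ z_{(h,\sigma)}(i,a)=Z_{c_h}(k+i,\ s_h+aq+\sigma). \]
Suppose that the comb of a demand $(x,J)$, with array $A$, has distance less than $r$ from $c_h$, and let $s$ be its offset. Since $Z_{c_h}(h,s_h)>r$, we have $A(h,s_h-s)>0$. Therefore $s=s_h+\sigma$ for some $(h,\sigma)\in J$. The data rows now give $\|x-z_{(h,\sigma)}\|_\infty<r$. By (R2), this fails for at least $\unsat(\psi)$ demands.
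\end{proof}

It remains to choose the parameters. From now on we write
\[ B=k\ell\log(k\ell/\eps). \]

\begin{lemma}\label{lem:main}
There is a constant $\ell_0$ with the following property. Let $k\ge1$, $\ell\ge\ell_0$ and $0<\eps<1/2$. Let $\psi$ be a $\Delta$-bounded tripartite formula with at most $10^{-5}B$ variables per part, where $\Delta$ is a constant. In time $(k\ell/\eps)^{O(1)}$ we can compute a positive integer $V\le\eps^{-1/10}$ and a set $P$ of $n=O(kV^3B)$ time series such that $V=1$ whenever $1/\eps\le(k\ell)^2$, and the following holds.
\begin{compactenum}[(i)]
\item If $\psi$ is satisfiable, then the optimal $(k,\ell)$-center cost of $P$ is at most $1$.
\item For any $k$ curves, of any complexity, at least $\unsat(\psi)$ curves of $P$ have distance at least $1+1/(2V)>1+\eps$ from all of them.
\item Every curve of complexity at most $\ell$ has distance at least $1$ from every curve of $P$.
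\end{compactenum}
\end{lemma}

\begin{proof}
Let
\[ q=\max\Bigl\{1,\ \Bigl\lfloor\sqrt{\ell/(1000k)}\Bigr\rfloor\Bigr\},\qquad w=\Bigl\lfloor\frac{\ell}{50q}\Bigr\rfloor, \]
and let $S$ be the largest power of $4$ with $9S\le kq$. We have $kq\ge\sqrt{k\ell}/64$ and $q\le\sqrt{\ell}$. For large $\ell_0$ it follows that $w\ge\ell/(100q)$ and
\[ S>kq/36\ge(k\ell)^{1/3},\qquad k\ell/3600\le Sw\le k\ell . \]

If $1/\eps\le(k\ell)^2$, let $b=\frac12\log S$ and $V=1$, and use Lemma~\ref{lem:location}. Otherwise let $b=\lfloor\frac1{10}\log(1/\eps)\rfloor$ and $V=2^b$, and use Lemma~\ref{lem:magnitude}. In the first case $b\ge\frac16\log(k\ell)$. In the second case $b\ge\frac1{12}\log(1/\eps)$ for large $\ell_0$. In both cases
\[ \tfrac1{18}\log(k\ell/\eps)\le b\le\log(k\ell/\eps),\qquad\text{and so}\qquad 10^{-5}B\le Swb\le B . \]
Hence the chosen lemma applies to $\psi$. It yields a list instance with at most $kq$ slots, at most $kq$ rows, $O(V^3B)$ demands and gap $1+1/(2V)$. We have $1/(2V)>\eps$, in the first case because $\eps<1/2$, and in the second case because $V\le\eps^{-1/10}$ and $\eps<\ell_0^{-2}$.

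Now apply Lemma~\ref{lem:curves} with $L=\ell$. Its centers have complexity at most
\[ 25qw+500kq(q-1)\le\ell/2+\ell/2 . \]
This proves (i) and (ii). Property (iii) is Observation~\ref{obs:pad}.
\end{proof}

A lower bound in three parameters might be attained only for one particular relation between them. The next definition lets us state that ours holds for all relative rates of growth.

\begin{definition}[path]\label{def:path}
A \emph{path} is an infinite sequence of triples $(k,\ell,\eps)$, with $\eps$ rational, in which each step doubles at least one of $k$, $\ell$ and $1/\eps$ and leaves the others unchanged. We require that the $i$th triple is computable in time polynomial in $i$. An algorithm \emph{on the path} has to work only for the triples of the path.
\end{definition}

\begin{theorem}\label{thm:center}
Assume ETH. There is a constant $\gamma>0$ such that for every $a\ge1$ there is an $\ell_1$ with the following property. On any path with $\ell\ge\ell_1$ and $\eps<1/2$, no algorithm computes a $(1+\eps)$-approximation to the $(k,\ell)$-center problem for time series in time
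\[ O\bigl((k\ell/\eps)^{\gamma k\ell}\,(nm)^a\bigr). \]
This holds even if the algorithm may output $k$ centers of arbitrary complexity.
\end{theorem}

\begin{proof}
Let $\ell_1\ge\ell_0$. The $i$th triple of the path has $B\ge i$, and each step multiplies $B$ by at most $8$. Given a $\Delta$-bounded formula $\varphi$ with a sufficiently large number $N$ of variables, we can therefore find in polynomial time a triple of the path with
\begin{equation}\label{eq:triple}
10^5N\le B\le8\cdot10^5N .
\end{equation}
Make $\varphi$ tripartite, apply Lemma~\ref{lem:main}, run the algorithm and evaluate the cost of its output. By (i), (ii) and~\eqref{eq:tri}, this cost is at most $1+\eps$ if and only if $\varphi$ is satisfiable.

The construction time and the factor $(nm)^a$ are both $(k\ell/\eps)^{O(a)}$. This is at most $(k\ell/\eps)^{\gamma k\ell}=2^{\gamma B}$ if $\ell_1$ is large in terms of $a/\gamma$. The total time is thus $2^{O(\gamma N)}$, where the hidden constant depends neither on $a$ nor on the path. For small $\gamma$ this contradicts ETH.
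\end{proof}

\section{$(k,\ell)$-median}

The same instances are hard for the median. By Lemma~\ref{lem:main}(iii), a center cannot make up for distant curves by moving closer to others.

\begin{theorem}\label{thm:median}
Assume Gap-ETH. There are constants $\gamma,\eps_0>0$ such that for every $a\ge1$ there is an $\ell_1$ with the following property. On any path with $\ell\ge\ell_1$ and $\eps\le\eps_0/k$, no algorithm computes a $(1+\eps)$-approximation to the $(k,\ell)$-median problem for time series in time $O((k\ell/\eps)^{\gamma k\ell}(nm)^a)$.
\end{theorem}

\begin{proof}
Choose a triple as in~\eqref{eq:triple}, and construct $\psi$, $V$ and $P$ as before. If $\varphi$ is satisfiable, then the optimal cost is at most $n$. If $\unsat(\varphi)\ge\zeta N$, then $\unsat(\psi)=\Omega(B)$ by~\eqref{eq:tri}. By Lemma~\ref{lem:main}(ii) and (iii), and since $n=O(kV^3B)$, every solution then costs at least
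\[ n+\frac{\unsat(\psi)}{2V}\ \ge\ \Bigl(1+\frac{\kappa}{kV^4}\Bigr)n . \]
Here $\kappa\in(0,1/2)$ depends only on $\Delta$ and $\zeta$. Let $\eps_0<\kappa^{10}$. If $V=1$, then $\kappa/(kV^4)>\eps_0/k\ge\eps$. Otherwise $k<\eps^{-1/2}$ and $V^4\le\eps^{-2/5}$, so $\kappa/(kV^4)>\kappa\eps^{9/10}>\eps$. In both cases a $(1+\eps)$-approximation separates the two kinds of formulas. The running time is bounded as in the proof of Theorem~\ref{thm:center}.
\end{proof}

\section{On the sampling property}

The median algorithm of~\cite{DKS} rests on a procedure that sees $O((\ell/\eps)\log\ell)$ random input curves and returns a bounded number of candidates. With constant probability, one of them is a $(1+\eps)$-approximate $(1,\ell)$-median. The weak sampling property of~\cite{ABS}, taken uniformly in $\ell$, would ask for a sample size and a number of candidates that do not depend on $\ell$. We show that the sample size of~\cite{DKS} is optimal up to the factor $\log\ell$, for any finite number of candidates.

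\begin{theorem}\label{thm:sampling}
Let $\ell\ge4$, $0<\eps\le1/8$ and $0<\theta\le1$, and let $s$ and $t$ be positive integers. Let $\Gamma$ be a possibly randomized procedure that sees only $s$ independent uniform samples from a multiset $P$ of time series and returns at most $t$ curves of complexity at most $\ell$. Suppose that, for every $P$ whose curves have complexity at most $4$, the output contains a $(1+\eps)$-approximate $(1,\ell)$-median of $P$ with probability at least $\theta$. Then
\[ s>\frac{\theta\ell}{160\,\eps}. \]
\end{theorem}

\begin{proof}
Let $g=\lfloor\ell/2\rfloor-1\ge\ell/5$ and $p=1/\lfloor1/(4\eps)\rfloor$. Then $4\eps\le p\le\min\{8\eps,1/2\}$. Fix an integer $K>2t\ell/\theta$ and let $T=10(g+2)K$. For each $i\in[g]$, choose $x_i$ independently and uniformly from $\{10(iK+j):j\in[K]\}$, and let
\[ \tau_i=0,\ x_i+2,\ x_i-2,\ T . \]
Each $\tau_i$ makes up a fraction $p/g$ of $P$. Each of the two segments $-1,T$ and $1,T$ makes up a fraction $(1-p)/2$. The curve $0,x_1+1,x_1-1,\dots,x_g+1,x_g-1,T$ has complexity at most $\ell$. By Observation~\ref{obs:basic}, it is within distance $1$ of all curves of $P$. So the optimal average distance is at most $1$.

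Say that a curve $c$ \emph{hits} $i$ if it has a vertex in $(x_i,x_i+4)$. If $d_F(c,\tau_i)<2$, then $c$ hits $i$. Indeed, consider the prefix of $c$ that is matched to $0,x_i+2,x_i-2$. It starts and ends below $x_i$, and its maximum lies in $(x_i,x_i+4)$.

Let $d=\max\{1,\drop(c,[0,1])\}$. The average distance from $c$ to the two segments is at least $d$, because of their starting points and Observation~\ref{obs:drop}. The same observation gives $d_F(c,\tau_i)\ge2-d$ for all $i$. If $c$ hits at most $g/2$ indices, its average distance to $P$ is therefore at least
\[ (1-p)d+p\Bigl(2-\frac d2\Bigr)=2p+\Bigl(1-\frac{3p}2\Bigr)d\ \ge\ 1+\frac p2\ >\ 1+\eps . \]
So a $(1+\eps)$-approximate median hits more than $g/2$ indices.

Assume that $s\le\theta g/(4p)$. By Markov's inequality, the sample contains more than $g/2$ of the curves $\tau_i$ with probability at most $\theta/2$. If this does not happen, then $\Gamma$ succeeds only if a candidate hits an index $i$ whose curve was not sampled. Conditioned on the sample and on the random choices of $\Gamma$, each such $x_i$ is still uniform on $K$ values. The candidates have at most $t\ell$ vertices in total, and each vertex lies in $(x,x+4)$ for at most one multiple $x$ of $10$. Hence an unsampled index is hit with probability at most $t\ell/K<\theta/2$.

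The success probability, averaged over the choice of $P$, is thus less than $\theta$, a contradiction. We conclude that $s>\theta g/(4p)\ge\theta\ell/(160\eps)$.
\end{proof}

\end{document}
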